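# Removing the winner's curse after multiple hypothesis testing: optimal inference on combined effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significant effects of a study are often averaged or added up, and their selection biases then do not cancel. We determine how accurately such combinations can be estimated conditional on the observed significance. We consider independent Gaussian estimates with known variances and arbitrary means. They are selected by a two-sided single-step or step-up test, or by Holm's test with at most a third of the hypotheses rejected. Let $c\ge1$ be the last critical value passed. A closed-form correction of a statistic truncated at $c$ has bias at most $ce^{-L}$ and mean squared error of order $c^2(1+L)$, for any $L\ge0$. No estimator improves the order of this trade-off. The correction gives rate-optimal estimators and finite-sample confidence intervals for every linear combination of the significant effects. For the average of $k\ge2$ standardised effects, the minimax rate is $c\sqrt{(\log k)/k}$. For single-step and step-up tests, we find the exact constant when $c^2=o(\log k)$. For these tests we also show that every interval for the average with exact conditional coverage, including the polyhedral interval, has worst-case expected length of order at least $c$, however large $k$ is. We give upper bounds for correlated estimates after single-step tests and for non-negative effects after one-sided tests.

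## 1 Introduction

A study that tests many effects is often summarised by one number. A firm reports the total gain from the experiments that succeeded. An investor holds a portfolio of the funds with significant alphas. A meta-analyst averages the significant findings that reached publication. Each ingredient suffers from the winner's curse. Averaging reduces the noise but leaves the bias.

Dzemski, Okui and Wang (2025) develop conditional inference for the effects selected by standard multiple tests. They leave the test unchanged, so their methods apply to completed studies. For each significant effect, they obtain a median-unbiased estimator and an interval with exact coverage. They close by asking whether the optimality theory of Fithian, Sun and Taylor (2017) can be used in their setting, and they leave aside studies whose insignificant results are hidden.

Median-unbiasedness is not preserved by averaging. To combine many effects we need a very small *mean* bias, uniformly over the unknown effect sizes. This paper shows how to achieve that and what it costs. For a unit-variance Gaussian statistic $X$ that is reported because $|X|\ge c\ge1$, we propose

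$$T_L(X)=X-\operatorname{sign}(X)\,\frac{c\,\omega\,J_1\big(\omega\sqrt{X^2-c^2}\big)}{\sqrt{X^2-c^2}},\qquad \omega=\sqrt{2L}, \tag{1}$$

where $J_1$ is the Bessel function of order one. Its conditional bias is at most $ce^{-L}$ at every effect size, and its variance grows at most linearly in $L$. We prove that linear growth is necessary.

Our main results concern independent estimates after a two-sided step-up test, or after Holm's test when at most a third of the effects are significant. For a linear combination with weights $a$, the minimax root mean squared error and the minimax expected interval length are both of order

$$c\,\|a\|\sqrt{1+H(a)},$$

where $H(a)$ is the entropy of the normalised squared weights. Without selection, the order would be $\|a\|$. No assumption is made on the distribution, sparsity or size of the effects. The optimal procedure uses only the significant statistics and the critical value, so the insignificant results need not be observed.

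After a step-up test, exact methods cannot attain this rate. For the average effect, every exactly median-unbiased estimator is inconsistent, and every interval with exact coverage fails to shrink. This includes the unbiased intervals among which Fithian, Sun and Taylor (2017) optimise. Allowing coverage to exceed its nominal level shortens the interval by a factor of order at least $\sqrt{k/\log k}$ in the worst case.

**Relation to the literature.** Neufeld, Perry and Witten (2026) review conditional selective inference. The polyhedral method of Lee et al. (2016) often gives intervals of infinite expected length (Kivaranovic and Leeb 2021). Hoff and Tokdar (2025) prove that all exact intervals for a selected winner have this defect. Our Theorem 5 starts from the same classical reduction to conditional coverage, but concerns consistency as the number of discoveries grows. Randomised selection gives shorter intervals (Tian and Taylor 2018; Kivaranovic and Leeb 2024; Bakshi et al. 2026), but changes the test.

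Likelihood corrections of a significant estimate go back at least to Hedges (1984); see also Zhong and Prentice (2008). Simonsohn, Nelson and Simmons (2014) estimate the average effect of significant studies by fitting a common effect, which is biased under heterogeneity (van Aert, Wicherts and van Assen 2016). Lee and Shen (2018) propose a plug-in correction for the total effect of successful experiments. Empirical Bayes methods (Zhang 2005; Efron 2011; Ignatiadis and Wager 2022) treat the effects as draws from a common distribution. Our guarantees hold for each fixed vector of effects, given the set of discoveries. To our knowledge, the estimator (1), the bias–variance trade-off and the minimax rates are new.

Several of our tools are borrowed. Band-limited kernels are standard for Gaussian mixtures (Zhang 1997; Kim 2014), and band-limited functions of $\sqrt{x^2-c^2}$ arise in filter design (Logan 1988). Our lower bounds follow the modulus and two-prior methods of Donoho and Liu (1991) and Cai and Low (2011). Polyanskiy and Wu (2019) and Derumigny and Schmidt-Hieber (2023) give general treatments of such bounds and of bias–variance trade-offs.

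**Organisation of the paper.** Section 2 introduces the procedures and Section 3 establishes their optimality. Section 4 considers directions, one-sided tests and correlation. Section 5 gives the exact asymptotic constant and Section 6 concludes. The appendix contains the proofs.

## 2 Setup and procedures

### 2.1 Effects and significance testing

Let $X\sim N(\mu,\Omega)$ be the $t$-statistics of $m$ estimates with known standard errors, where $\Omega$ is a correlation matrix. A multiple test returns the set $\hat S$ of significant effects. We fix a set $S$ of size $k\ge1$ and study

$$a'\mu=\sum_{s\in S}a_s\mu_s,\qquad a\in\mathbb R^S\setminus\{0\}.$$

The weights may depend on $S$, and they absorb unequal standard errors. The choice $a_s=1/k$ gives the average $\bar\mu$.

Let $c_1\ge\dots\ge c_m$ be critical values. A two-sided *step-up* rule finds the largest $j$ for which the $j$th-largest $|X_h|$ is at least $c_j$, and rejects the $j$ largest. Examples are the Benjamini–Hochberg and Benjamini–Yekutieli rules. *Single-step* rules, such as Bonferroni's rule or unadjusted testing, are the special case of constant $c_j$. *Holm's* rule at level $\beta$ sets $2\{1-\Phi(c_j)\}=\beta/(m-j+1)$ and rejects from the top until a comparison fails.

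**Assumption 1.** We have $\Omega=I$ and $c:=c_k\ge1$. The test is two-sided, and it is either (i) a step-up rule, or (ii) Holm's rule with $k\le m/3$.

For a scalar $\mu$, define

$$p(\mu)=\Phi(\mu-c)+\Phi(-\mu-c),\qquad q_\mu(x)=\frac{\phi(x-\mu)}{p(\mu)}\quad(|x|\ge c).$$

For a vector $\mu$, let $Q_\mu$ be the product of the laws $q_{\mu_s}$ over $s\in S$.

**Lemma 1.** *Under Assumption 1, $X_S$ and $X_{S^{\mathsf c}}$ are independent given $\hat S=S$. The conditional law of $X_{S^{\mathsf c}}$ does not depend on $\mu_S$. That of $X_S$ is $Q_\mu(\cdot\mid A)$ for a fixed set $A$. For every $\mu$, we have $Q_\mu(A)=1$ in case (i) and $Q_\mu(A)\ge1/2$ in case (ii).*

We write $\lambda=\phi(c)/\{1-\Phi(c)\}$. Since $c<\lambda<c+1/c$, we have $\lambda\le2c$ and $1+c\lambda\le3c^2$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The symbols $C$ and $\kappa$ denote positive absolute constants that may change from line to line, and subscripts indicate any further dependence. All lower bounds allow randomised procedures.

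### 2.2 A correction with exponentially small bias

Write the estimator (1) as $T_L(x)=x-K(x)$, with $K(\pm c)=\pm cL$ by continuity. Its two basic properties hold without any approximation.

**Theorem 1 (Bias and variance).** *Let $X\sim q_\mu$ with $c\ge1$, and let $L\ge0$. For every $\mu\in\mathbb R$,*

$$|\mathbb E\,T_L(X)-\mu|\le ce^{-L},\qquad \big\{\mathbb E(T_L(X)-\mu)^2\big\}^{1/2}\le\sqrt{c\lambda L}+\sqrt{1+c\lambda}.$$

At $L=0$ we recover the conventional estimator. At $L=1$, a barely significant estimate is moved to zero. For larger $L$, it changes sign, which offsets the bias in estimates further from the threshold. Large values of $L$ are therefore meant for estimates that will be combined.

### 2.3 Conditional inference on combined effects

Put $u_s=a_s^2/\|a\|^2$ and $H(a)=\sum_s u_s\log(1/u_s)$, omitting zero weights throughout. Then $0\le H(a)\le\log k$, with $H(a)=\log k$ for the average. Our estimator of $a'\mu$ is

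$$\hat\psi=\sum_{s\in S}a_sT_{L_s}(X_s),\qquad L_s=\log\frac{\|a\|}{|a_s|}.$$

Set $\rho=\|a\|\{\sqrt{c\lambda H(a)/2}+3c\}$ in case (i) of Assumption 1, and multiply this value by $\sqrt2$ in case (ii).

**Theorem 2 (Finite-sample validity).** *Under Assumption 1, for every $\mu\in\mathbb R^m$ and $\alpha\in(0,1)$,*

$$\mathbb E\big[(\hat\psi-a'\mu)^2\mid\hat S=S\big]\le\rho^2,\qquad P\big(|\hat\psi-a'\mu|\le\rho/\sqrt\alpha\ \big|\ \hat S=S\big)\ge1-\alpha .$$

This interval is conservative, but the next section shows that its length has the best possible order.

## 3 Optimality

### 3.1 The cost of reducing bias

Consider all estimators of $\mu$ from $X\sim q_\mu$ whose absolute bias is at most $ce^{-L}$ for every $\mu$. Let $V(c,L)$ be the infimum of their worst-case mean squared errors.

**Theorem 3 (Bias–variance trade-off).** *For all $c\ge1$ and $L\ge0$,*

$$\kappa c^2(1+L)\le V(c,L)\le Cc^2(1+L).$$

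*Moreover, $V(c,L)/(c\lambda L)\to1$ as $L/c^2\to\infty$.*

In particular, no estimator with bounded mean squared error is unbiased. Any fixed correction with bounded risk therefore has an inconsistent average when all effects take a suitable common value.

### 3.2 Minimax rates

**Theorem 4 (Lower bounds for every linear combination).** *Suppose that Assumption 1 holds, and put $R(a)=c\|a\|\sqrt{1+H(a)}$. Every estimator $\tilde\psi$ satisfies*

$$\sup_\mu\mathbb E\big[(\tilde\psi-a'\mu)^2\mid\hat S=S\big]\ge\kappa R(a)^2 .$$

*If $\alpha<1/2$, every interval $\mathrm{CI}$ with $\inf_\mu P(a'\mu\in\mathrm{CI}\mid\hat S=S)\ge1-\alpha$ satisfies*

$$\sup_\mu\mathbb E\big[\,|\mathrm{CI}|\mid\hat S=S\big]\ge\kappa_\alpha R(a).$$

Since $\rho\le CR(a)$, Theorems 2 and 4 match for all weights and all $c\ge1$. As $k$ grows, the average can be estimated uniformly consistently if and only if $c^2(\log k)/k\to0$. After Bonferroni's test at a fixed level, the minimax rate is $\sqrt{\log m\,\log k/k}$.

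### 3.3 Exact methods

Call a confidence set for $\bar\mu$ *exact* if its conditional coverage equals $1-\alpha$ at every $\mu$. Call an estimator $\tilde\psi$ *exactly median-unbiased* if $P(\tilde\psi\ge\bar\mu\mid\hat S=S)=1/2$ at every $\mu$. The polyhedral construction, applied to the average, has these properties. Every conditionally unbiased confidence set is also exact, because its probability of containing a given value is continuous in $\mu$.

**Theorem 5 (Inconsistency of exact methods).** *Suppose that Assumption 1(i) holds, $\alpha\le1/2$, and $k$ exceeds an absolute constant. At $\mu=0$, every exact confidence set and every exactly median-unbiased estimator of $\bar\mu$ satisfy*

$$\mathbb E\big[\,|\mathrm{CI}|\mid\hat S=S\big]\ge\kappa c,\qquad P\big(\tilde\psi\ge c/2\mid\hat S=S\big)\ge\kappa .$$

Exactness forces us to condition on all differences $X_s-\bar X$. Given these differences, $\bar X$ can move only by about $1/(ck)$ before some statistic becomes insignificant. The information on $\bar\mu$ then stays bounded as $k$ grows.

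## 4 Discussion and extensions

### 4.1 Directions and one-sided tests

When the orientation of the effects is arbitrary, a natural target is the average effect in the reported direction. The same correction handles this target, as well as one-sided tests of non-negative effects.

**Theorem 6 (Directional effects).** *Choose $L$ so that $\omega=2\sqrt{\log k}+(\log k)/c$. Suppose that one of the following conditions holds.*

1. *Assumption 1 holds and $\mu$ is arbitrary.*
2. *We have $\Omega=I$, the test is a step-up rule applied to $X_h$ in place of $|X_h|$, $c=c_k\ge1$, and $\mu_s\ge0$ for all $s\in S$.*

*Then*

$$\mathbb E\Big[\Big\{\frac1k\sum_{s\in S}\operatorname{sign}(X_s)\big(T_L(X_s)-\mu_s\big)\Big\}^2\ \Big|\ \hat S=S\Big]\le C\,\frac{c^2(1+\log k)+\log^2k}{k}.$$

In the second case all signs are positive. A known lower bound $\mu_s\ge-b$ with $b>0$ can be accommodated by adding $b$ to the statistics and to $c$.

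### 4.2 Correlated effects and the choice of selection event

Consider a two-sided single-step test with critical value $c\ge1$. Under correlation, conditioning on $\hat S=S$ can make the minimax risk infinite.

To see this, let $\Omega$ be non-singular, extend $a$ by zeros, and suppose that $(\Omega a)_h\ne0$ for some $h\notin S$. Along $\mu=t\,\Omega_{\bullet,h}$, the statistic $X_h$ is sufficient. Its conditional density is proportional to $e^{tx}$ times a positive continuous function on $[-c,c]$. As $t\to\infty$, the laws of $t(c-X_h)$ at parameters $t$ and $2t$ converge in total variation to exponential laws with rates one and two. They cannot be distinguished consistently, although the targets differ by $t(\Omega a)_h$.

We give two alternatives. The first conditions on $\hat S\supseteq S$ for a fixed $S$, an event proposed by Dzemski, Okui and Wang (2025). The second is unconditional and lets the target depend on $\hat S$.

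**Theorem 7 (Correlated effects).** *Consider a two-sided single-step test with $c\ge1$.*

1. *Suppose that $\Sigma=\Omega_{S,S}$ is known and non-singular. Put $\tau_s=(\Sigma^{-1})_{s,s}^{-1/2}$. Let $K_s$ be the correction in (1) with critical value $c/\tau_s$ and $L=\log k$, and define*
$$\tilde\mu=X_S-\Sigma\,\big(\tau_s^{-1}K_s(X_s/\tau_s)\big)_{s\in S}.$$
*Then, for all $\mu$ and $a$,*
$$\mathbb E\big[(a'\tilde\mu-a'\mu)^2\mid\hat S\supseteq S\big]\le C\|\Sigma\|^2\|\Sigma^{-1}\|^2c^2\|a\|^2(1+\log k).$$

2. *Let $\Omega$ be arbitrary and possibly unknown, and let $L=(\log m)/2$. For all $\mu$ and all fixed $a\in\mathbb R^m$,*
$$\mathbb E\Big\{\sum_{s\in\hat S}a_s\big(T_L(X_s)-\mu_s\big)\Big\}^2\le C\|\Omega\|\,c^2(1+\log m)\,\mathbb E\sum_{s\in\hat S}a_s^2 .$$

## 5 Asymptotic properties

For the average effect, our estimator uses $L=(\log k)/2$. The next result shows that it attains the optimal constant. Put

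$$\sigma_k^2=\frac{c\lambda\log k}{2k},\qquad z=\Phi^{-1}(1-\alpha/2).$$

**Theorem 8 (Asymptotic minimaxity).** *Fix $\alpha\in(0,1)$. Consider a sequence of problems satisfying Assumption 1(i), with $k\to\infty$ and $c^2/\log k\to0$. Conditional on $\hat S=S$:*

1. *The minimax mean squared error for $\bar\mu$ is $(1+o(1))\sigma_k^2$, and $\hat\psi$ attains it asymptotically.*
2. *The interval $\hat\psi\pm z\sigma_k$ has coverage at least $1-\alpha-o(1)$, uniformly in $\mu$. Every interval with this property has worst-case expected length at least $(2z-o(1))\sigma_k$.*

For unadjusted tests at the 5% level, $\sigma_k^2$ is approximately $2.29(\log k)/k$.

## 6 Conclusion

The bias of a significant Gaussian estimate can be made arbitrarily small after the test has been run. The variance must then grow with the logarithm of the inverse bias, and need not grow faster. Under Assumption 1, this trade-off determines the minimax rate for every linear combination of significant effects.

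We have assumed Gaussian estimates with known variances, and that all significant estimates are reported. Theorems 6 and 7 give upper bounds only. Sharp rates in those settings, and for general step-down rules, are not established here.

## Appendix A. Proofs of results in the main text

The proofs use Lemmas B.1 and B.2, which are proved independently in Appendix B. In the lower bounds we fix $\mu_{S^{\mathsf c}}=0$. By Lemma 1, $X_{S^{\mathsf c}}$ then acts as independent randomisation.

### Proof of Lemma 1

A step-up rule selects $S$ if and only if two conditions hold. First, $|X_s|\ge c_k$ for all $s\in S$. Second, for every $j$, the $j$th-largest $|X_h|$ outside $S$ is below $c_{k+j}$. This is a product event, which proves case (i).

Holm's rule selects $S$ if and only if $|X_h|<c_{k+1}$ outside $S$ and $X_S\in A$. Here $A$ requires the $j$th-largest $|X_s|$ in $S$ to be at least $c_j$ for each $j\le k$. The set $A$ is increasing in each $|X_s|$. The likelihood ratio of $|X_s|$ against $\mu_s=0$ is proportional to $\cosh(\mu_sx)$, which is increasing. Hence $Q_\mu(A)\ge Q_0(A)$.

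Under $Q_0$, the variables $U_s=1-\Phi(-|X_s|)/\Phi(-c)$ are independent and uniform. In terms of their increasing order statistics, $A$ requires $U_{(i)}\ge(i-1)/(m-k+i)$ for all $i$. Simes (1986) shows that $P(U_{(i)}\le it/k\text{ for some }i)=t$ for $t\in[0,1]$. Taking $t=k/(m-k)\le1/2$ gives $Q_0(A)\ge1/2$. ∎

### Proof of Theorem 1

The idea is to view the correction as a low-pass filter on a plane in $\mathbb R^3$. For $w\in\mathbb R^2$, put $x(w)=\sqrt{c^2+\|w\|^2}$ and

$$D(w)=\frac1{(2\pi)^2}\int_{\|v\|\le\omega}e^{iv'w}\,dv=\frac{\omega J_1(\omega\|w\|)}{2\pi\|w\|}.$$

For integrable $F$, polar coordinates and the substitution $r^2=x^2-c^2$ give

$$\int_c^\infty K(x)F(x)\,dx=\int_{\mathbb R^2}D(w)\,\frac{cF(x(w))}{x(w)}\,dw. \tag{2}$$

Let $\xi\sim N(0,I_2)$. By Fubini's theorem, for $v\in\mathbb R^2$,

$$\int D(w)e^{-\|w-v\|^2/2}dw=\mathbb E\big[\cos(\xi'v)\mathbf 1\{\|\xi\|\le\omega\}\big], \tag{3}$$

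$$\int D(w)e^{-\|w\|^2/2+iv'w}dw=P(\|\xi+v\|\le\omega). \tag{4}$$

Take $F(x)=\phi(x-\mu)-\phi(x+\mu)=2\phi(x)e^{-\mu^2/2}\sinh(\mu x)$. Since $K$ is odd, Lemma B.1(a) gives

$$p(\mu)\,\mathbb E\{T_L(X)-\mu\}=F(c)-\int_c^\infty K(x)F(x)\,dx .$$

Let $U=(U_1,U_\perp)$ be uniform on the unit sphere of $\mathbb R^3$ and independent of $\xi$. Its projection on any unit vector is uniform on $[-1,1]$. Therefore $\sinh(\mu\|y\|)=\mu\|y\|\,\mathbb E e^{\mu U'y}$. Setting $y=(c,w)$ and completing the square, we get

$$\frac{F(x(w))}{x(w)}=2\mu\,\mathbb E\big[\phi(c-\mu U_1)\,e^{-\|w-\mu U_\perp\|^2/2}\big].$$

We evaluate $F(c)$ by setting $w=0$ and using $e^{-\|v\|^2/2}=\mathbb E\cos(\xi'v)$. We evaluate the integral of $KF$ by (2) and (3). Subtraction yields the identity

$$p(\mu)\,\mathbb E\{T_L(X)-\mu\}=2c\mu\,\mathbb E\big[\phi(c-\mu U_1)\cos(\mu\,\xi'U_\perp)\mathbf 1\{\|\xi\|>\omega\}\big].$$

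Since $P(\|\xi\|>\omega)=e^{-L}$,

$$p(\mu)\,|\mathbb E\,T_L(X)-\mu|\le ce^{-L}\int_{-|\mu|}^{|\mu|}\phi(c-t)\,dt\le ce^{-L}\,\Phi(|\mu|-c). \tag{5}$$

This proves the bias bound, because $\Phi(|\mu|-c)\le p(\mu)$.

Plancherel's theorem applied to $D$ gives $\int_0^\infty J_1(t)^2t^{-1}dt=1/2$. By Lemma B.1(b),

$$\mathbb E K(X)^2\le\lambda\int_c^\infty K^2=\lambda c^2\omega^2\int_0^\infty\frac{J_1(\omega r)^2}{r\sqrt{c^2+r^2}}\,dr\le c\lambda L. \tag{6}$$

The same lemma gives $\mathbb E(X-\mu)^2\le1+c\lambda$. Minkowski's inequality completes the proof. ∎

### Proof of Theorem 2

Under $Q_\mu$, the absolute bias of $\hat\psi$ is at most $\sum_s|a_s|ce^{-L_s}=c\|a\|$. We have $\sum_sa_s^2L_s=\|a\|^2H(a)/2$. By independence, Theorem 1 and the triangle inequality in $\mathbb R^S$, the standard deviation is at most $\|a\|\{\sqrt{c\lambda H(a)/2}+\sqrt3\,c\}$. Conditioning on $A$ multiplies the mean squared error by at most $1/Q_\mu(A)$. Markov's inequality gives the coverage statement. ∎

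### Proof of Theorem 4

An estimator with worst-case root mean squared error $r$ yields an interval of length $4r$ and coverage $3/4$. It therefore suffices to treat intervals.

*Step 1: reduction to two priors.* Put $\varepsilon=(1-2\alpha)/16$. Suppose that priors $\Pi_\pm$ on $\mu_S$ and numbers $t_0$ and $d>0$ satisfy

$$\Pi_+(a'\mu<t_0+d)\le\varepsilon,\qquad\Pi_-(a'\mu>t_0-d)\le\varepsilon .$$

Suppose also that the mixtures $\bar Q_\pm=\int Q_\mu\,d\Pi_\pm$ are within total variation distance $\varepsilon$. Conditional coverage gives $\bar Q_+(A,\ \sup\mathrm{CI}<t_0+d)\le\alpha\bar Q_+(A)+\varepsilon$. Changing the measure, and arguing likewise for the lower endpoint, we get

$$\bar Q_-(A,\ \sup\mathrm{CI}<t_0+d)\le\alpha\bar Q_-(A)+3\varepsilon,$$

$$\bar Q_-(A,\ \inf\mathrm{CI}>t_0-d)\le\alpha\bar Q_-(A)+\varepsilon .$$

As $\bar Q_-(A)\ge1/2$, it follows that $\bar Q_-(A,\ |\mathrm{CI}|\ge2d)\ge(1-2\alpha)/4$. The worst-case conditional expected length is thus at least $(1-2\alpha)d/2$.

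*Step 2: bounded entropy.* Let $\Pi_\pm$ be point masses at $(c/2)\mathbf 1\pm\delta c\,a/\|a\|$, with $\delta\le1/4$. The family $q_\mu$ is a natural exponential family with Fisher information $\operatorname{Var}_\mu X$. By Lemma B.1(c), the Kullback–Leibler divergence between $\bar Q_+$ and $\bar Q_-$ is at most $C\delta^2$. For small $\delta=\delta(\alpha)$, Pinsker's inequality shows that Step 1 applies with $d=\delta c\|a\|$. This proves the theorem when $H=H(a)$ is bounded by any given function of $\alpha$.

*Step 3: large entropy.* Assume $H\ge1$. Fix the means with zero weight at zero. For the others, put $\ell_s=\log(1/u_s)$, and take the pair $(\pi_s,g_s)$ of Lemma B.2(b) with $L=\ell_s/4$. For $\delta\le1$, set $t_s=\delta\sqrt{u_s\ell_s/H}$. Then

$$\sum_st_s^2=\delta^2,\qquad t_s|g_s|\le\sqrt{\ell_s}\,e^{-\ell_s/4}\le1 .$$

Let $\Pi_\pm$ be the product of the priors $\{1\pm\operatorname{sign}(a_s)t_sg_s\}\pi_s$.

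Each $\bar Q_\pm$ has $\chi^2$-divergence at most $\prod_s(1+t_s^2)-1\le e^{\delta^2}-1$ from the unperturbed mixture. Their total variation distance is therefore at most $\varepsilon$ for small $\delta=\delta(\alpha)$. Under $\Pi_\pm$, the target has variance at most $2Bc^2\|a\|^2$ and mean $t_0\pm2d$, where

$$2d=\sum_s|a_s|t_s\int\mu\,g_s(\mu)\,d\pi_s\ge\kappa c\sum_s|a_s|t_s\sqrt{\ell_s}=\kappa\delta c\|a\|\sqrt H .$$

By Chebyshev's inequality, Step 1 applies once $H$ exceeds a constant depending on $\alpha$. ∎

### Proof of Theorem 3

Theorem 1 gives both upper bounds. Let an estimator $T$ have absolute bias at most $ce^{-L}$ and worst-case mean squared error $V$. For an $(L,\Delta,B)$-pair, as defined in Appendix B,

$$\Delta-c\le\mathbb E[Tg(\mu)]=\mathbb E[T\bar g(X)]\le(\mathbb ET^2)^{1/2}\le\sqrt V+\sqrt B\,c .$$

Lemma B.2(a) now gives the asymptotic constant. Lemma B.2(b) gives $V\ge\kappa c^2L$ when $L$ exceeds an absolute constant. For the remaining $L$, Theorem 4 with $m=k=1$ gives $V\ge\kappa c^2$. ∎

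### Proof of Theorem 5

Fix $|t|\le c/2$. Let $E_t$ be the event $\{t\in\mathrm{CI}\}$ or the event $\{\tilde\psi\ge t\}$. Its probability is a constant, at least $1/2$, on the subfamily $\{Q_\mu:\bar\mu=t\}$. This is a full exponential family with complete sufficient statistic $Z=X_S-\bar X\mathbf 1$. Hence $Q_{t\mathbf 1}(E_t\mid Z)\ge1/2$ almost surely. Given $Z$, the variable $\bar X$ has law $N(\bar\mu,1/k)$ restricted to

$$\mathcal X(Z)=\{y:|Z_s+y|\ge c\text{ for all }s\in S\}.$$

Let $y_+$ and $y_-$ be the smallest values of $|X_s|-c$ among the positive and negative statistics, respectively. If both signs occur, $\mathcal X(Z)$ contains the interval $J=[\bar X-y_+,\bar X+y_-]$. All its other points are at distance at least $2c$ from $J$.

Under $Q_0$, the signs are fair and independent of the magnitudes. Each $|X_s|-c$ has hazard rate at least $c$ and density at most $2c$. If each sign occurs at least $k/3$ times, each of $y_\pm$ exceeds $9/(ck)$ with probability at most $e^{-3}$. The probability that some $|X_s|-c$ is below $1/(ck^2)$ is at most $2/k$. Also, $\mathbb E\bar X^2\le3c^2/k$. For large $k$, with probability at least $1/2$, the set $\mathcal X(Z)$ thus contains an interval $J$ that is separated as above and satisfies

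$$J\subseteq[-c/4,c/4],\qquad \frac1{ck^2}\le|J|\le\frac{18}{ck}.$$

Fix such a $Z$. For any $|\bar\mu|\le c/2$, the conditional odds against $\bar X\in J$ are at most

$$\frac{2\Phi(-5c\sqrt k/4)}{|J|\sqrt k\,\phi(3c\sqrt k/4)}\le2ke^{-kc^2/2}\le\frac14 .$$

Therefore $Q_{t\mathbf 1}(E_t\mid Z,\bar X\in J)\ge1/4$. Given $Z$ and $\bar X\in J$, the likelihood ratio of $t$ against $0$ is at most $e^{k|t||J|}\le e^9$. It follows that

$$Q_0(E_t)\ge\tfrac12\cdot\tfrac34\cdot\tfrac14\,e^{-9}.$$

For the confidence set, integrate over $|t|\le c/2$. For the estimator, take $t=c/2$. ∎

### Proof of Theorem 6

Define

$$b(\mu)=\int_c^\infty\{T_L(x)-\mu\}\phi(x-\mu)\,dx=\phi(c-\mu)-\int_c^\infty K(x)\phi(x-\mu)\,dx .$$

Let $\mu\ge0$. Inequality (5) says that $|b(\mu)-b(-\mu)|\le ce^{-L}\Phi(\mu-c)$. To bound $b(-\mu)$, we use Sommerfeld's identity (Watson 1944, §13.47): for $x=\sqrt{c^2+r^2}$,

$$\frac{e^{-\mu x}}x=\int_0^\infty J_0(tr)\,e^{-c\sqrt{t^2+\mu^2}}\frac{t\,dt}{\sqrt{t^2+\mu^2}} .$$

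It implies that

$$\frac{c\,\phi(x(w)+\mu)}{x(w)}=\phi(c+\mu)\,e^{-\|w\|^2/2}\,\mathbb Ee^{iY'w},$$

where $Y\in\mathbb R^2$ is rotationally symmetric and

$$P(\|Y\|>t)=e^{-c(\sqrt{t^2+\mu^2}-\mu)}\le e^{c\mu-ct}.$$

Take $Y$ independent of $\xi$. By (2), (4) and $\phi(c+\mu)=e^{-2c\mu}\phi(c-\mu)$,

$$0\le b(-\mu)=\phi(c+\mu)P(\|\xi+Y\|>\omega)\le\phi(c-\mu)\big(e^{-\omega^2/8}+e^{-c\omega/2}\big).$$

The normal hazard rate is increasing, so $\phi(c-\mu)\le\lambda\Phi(\mu-c)$. Our choice of $\omega$ then gives $|b(\pm\mu)|\le5ck^{-1/2}\Phi(\mu-c)$.

In case 1, work first under $Q_\mu$. Each summand has mean $\{b(\mu_s)+b(-\mu_s)\}/p(\mu_s)=O(c/\sqrt k)$. Its second moment is at most $Cc^2(1+L)$ by Theorem 1. Independence and Lemma 1 give the claim.

In case 2, the argument of Lemma 1 shows that the $X_s$ are independent normals restricted to $[c,\infty)$. Each summand has mean $b(\mu_s)/\Phi(\mu_s-c)=O(c/\sqrt k)$. The density of $X_s$ is at most $2q_{\mu_s}$, so the second-moment bound at most doubles. ∎

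### Proof of Theorem 7

*Part 1.* All expectations are conditional on $\hat S\supseteq S$, and all vectors are indexed by $S$. Put $\Lambda=\Sigma^{-1}$ and $\ell=\|\Lambda\|$, so that $1\le\tau_s^{-2}\le\ell$. Given $X_{-s}$, the variable $X_s$ has law $N(\nu_s,\tau_s^2)$ restricted to $|x|\ge c$, where $(\Lambda(X-\mu))_s=(X_s-\nu_s)/\tau_s^2$. Thus $\tilde\mu-\mu=\Sigma W$, with

$$W_s=\tau_s^{-1}\big\{(X_s-\nu_s)/\tau_s-K_s(X_s/\tau_s)\big\}.$$

Theorem 1 and Lemma B.1, applied with critical value $c/\tau_s$, give

$$|\mathbb E[W_s\mid X_{-s}]|\le\ell c/k,\qquad\mathbb EW_s^2\le C\ell^2c^2(1+L),\qquad\mathbb E(X_s-\nu_s)^2\le3c^2 .$$

For $h\ne s$, the variable $W_h-\Lambda_{h,s}(X_s-\nu_s)$ is a function of $X_{-s}$. Its second moment is at most $C\ell^2c^2(1+L)$. Put $\gamma_s=\mathbb E[W_s(X_s-\nu_s)]$. Then

$$|\gamma_s|\le C\ell c^2\sqrt{1+L},\qquad|\mathbb EW_sW_h-\gamma_s\Lambda_{s,h}|\le C\ell^2c^2\sqrt{1+L}/k .$$

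So $\mathbb EWW'$ is the sum of $\operatorname{diag}(\gamma)\Lambda$, a diagonal matrix, and a matrix of these off-diagonal remainders. Each has norm at most $C\ell^2c^2(1+L)$, which proves the claim.

*Part 2.* Put $f_s(x)=a_s\{T_L(x)-\mu_s\}\mathbf 1\{|x|\ge c\}$ and $M=\sum_sa_s^2p(\mu_s)=\mathbb E\sum_{s\in\hat S}a_s^2$. Theorem 1 and the Cauchy–Schwarz inequality give

$$\Big|\sum_s\mathbb Ef_s(X_s)\Big|\le c\sqrt M,\qquad\sum_s\operatorname{Var}f_s(X_s)\le Cc^2(1+L)M.$$

Expand $f_s(X_s)$ in orthonormal Hermite polynomials of $X_s-\mu_s$, and let $v_n\in\mathbb R^m$ collect the coefficients of degree $n$. By Mehler's formula, the variance of the sum is $\sum_{n\ge1}v_n'\Omega^{\circ n}v_n$, where $\circ$ denotes the entrywise product. The Schur product theorem shows that $(\|\Omega\|I-\Omega)\circ\Omega^{\circ(n-1)}$ is positive semi-definite, so $\|\Omega^{\circ n}\|\le\|\Omega\|$. The variance of the sum is therefore at most $\|\Omega\|\sum_s\operatorname{Var}f_s(X_s)$. ∎

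### Proof of Theorem 8

*Upper bounds.* Theorem 2 gives the mean squared error, since $c/\sqrt k=o(\sigma_k)$. Uniformly in $\mu$,

$$\hat\psi-\bar\mu=-\frac1k\sum_s\{K(X_s)-\mathbb EK(X_s)\}+O_p(c/\sqrt k).$$

After division by $\sigma_k$, the leading term has variance at most one by (6). Since $|K|\le cL$, its independent summands are $O(\sqrt{(\log k)/k})$. By Lindeberg's theorem, along any sequence of means, every subsequential limit is centred normal with variance at most one. This proves the coverage claim.

*Lower bounds.* Fix $\eta\in(0,1/2)$ and $R>0$. Take $(\pi,g)$ from Lemma B.2(a) with $L=(1/2-\eta)\log k$. Then

$$\Delta':=\int\mu g\,d\pi\ge(1-\eta)\sqrt{1-2\eta}\,\sqrt k\,\sigma_k .$$

For $|t|\le R$ and large $k$, draw the $\mu_s$ independently from $(1+tg/\sqrt k)\pi$. The variable $\sqrt k(\bar\mu-\int\mu\,d\pi)/\Delta'$ has mean $t$ and variance $O(1/\log k)$. The same affine map therefore turns an estimator of $\bar\mu$ into an estimator $\tilde t$ of $t$, with an additional error that is $o(1)$ in mean square. It turns an interval for $\bar\mu$, lengthened by $o(1)$ after rescaling, into an interval $\mathrm{CI}'$ that covers $t$ with probability at least $1-\alpha-o(1)$.

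The likelihood ratio of $t$ against $0$ is $\prod_s\{1+t\bar g(X_s)/\sqrt k\}$, where $|\bar g|/\sqrt k\le k^{-\eta}$. Give the statistician an additional independent observation with law $N(t\sqrt{1-\mathbb E\bar g^2},1)$. A Taylor expansion shows that the total log likelihood ratio is $tY_k-t^2/2+o_p(1)$, uniformly on $[-R,R]$, for a statistic $Y_k$. Lindeberg's theorem gives $Y_k\Rightarrow N(0,1)$ under $t=0$. Le Cam's third lemma gives $Y_k\Rightarrow N(t,1)$ under $t$.

Now draw $t$ uniformly from $[-R,R]$. Its posterior is within $o_p(1)$, in $L^1$, of $N(Y_k,1)$ restricted to $[-R,R]$. Its expected $L^1$ distance from $N(Y_k,1)$ is thus at most $\varepsilon_R+o(1)$, where $\varepsilon_R\to0$ as $R\to\infty$. Consequently,

$$P(t\in\mathrm{CI}')-\phi(z)\,\mathbb E|\mathrm{CI}'|\le\int\{\phi(y)-\phi(z)\}_+dy+\varepsilon_R+o(1).$$

The integral equals $1-\alpha-2z\phi(z)$, so $\mathbb E|\mathrm{CI}'|\ge2z-\varepsilon_R/\phi(z)-o(1)$. Similarly, for every $M>0$,

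$$\mathbb E\min\{(\tilde t-t)^2,M\}\ge\int\min\{y^2,M\}\phi(y)\,dy-M\varepsilon_R-o(1).$$

Let $k\to\infty$, then $R\to\infty$, then $M\to\infty$, and finally $\eta\to0$. ∎

## Appendix B. Technical lemmas

**Lemma B.1.** *Let $X\sim q_\mu$ with $c\ge1$.*

*(a) We have $\mathbb EX-\mu=q_\mu(c)-q_\mu(-c)$.*

*(b) The density of $|X|$ is at most $\lambda$, and $\mathbb E(X-\mu)^2\le1+c\lambda$.*

*(c) If $\mu\in[c/4,3c/4]$, then $q_\mu(-x)\le e^{-c^2/2}q_\mu(x)$ for $x\ge c$, and $\operatorname{Var}X\le C/c^2$.*

*Proof.* Part (a) follows by direct integration.

For (b), the likelihood ratio of $|X|$ against $\mu=0$ is increasing. The density of $|X|$ at $c$ is therefore at most its value under $\mu=0$, which is $\lambda$. If $|\mu|\le c$, this density decreases on $[c,\infty)$. If $|\mu|>c$, it is at most $2\{\phi(0)+\phi(2)\}<1<\lambda$. Integration by parts gives

$$\mathbb E(X-\mu)^2=1+c\{q_\mu(c)+q_\mu(-c)\}-\mu\{q_\mu(c)-q_\mu(-c)\}\le1+c\lambda .$$

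For (c), we have $q_\mu(-x)/q_\mu(x)=e^{-2\mu x}$. Given either sign of $X$, the excess $|X|-c$ has hazard rate at least $c/4$. Hence $\mathbb E(X-c)^2\le32/c^2+Cc^2e^{-c^2/2}\le C/c^2$. ∎

The lower bounds need perturbations of a prior that move the mean effect but barely change the law of the data. Let $\mu\sim\pi$ and $X\mid\mu\sim q_\mu$. For a function $g$, write $\bar g(X)=\mathbb E[g(\mu)\mid X]$. We call $(\pi,g)$ an *$(L,\Delta,B)$-pair* if

$$\mathbb E\mu^2\le Bc^2,\quad|g|\le e^L,\quad\mathbb Eg(\mu)=0,\quad\mathbb E\bar g(X)^2\le1,\quad\mathbb E[\mu g(\mu)]\ge\Delta .$$

**Lemma B.2.** *Let $c\ge1$.*

*(a) For each $\eta\in(0,1)$ there are $B_\eta$ and $L_\eta\ge1$ such that an $(L,(1-\eta)\sqrt{c\lambda L},B_\eta)$-pair exists whenever $L\ge L_\eta c^2$.*

*(b) There are absolute constants $\kappa$ and $B$ such that an $(L,\kappa c\sqrt L,B)$-pair exists for every $L\ge0$.*

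*Proof. Step 1: a boundary criterion.* Suppose that $\mathbb E\mu^2\le Bc^2$ and that $g_0$ is bounded. On $|x|\ge c$, put

$$f(x)=\int q_\mu(x)\,d\pi,\qquad G(x)=\int q_\mu(x)g_0(\mu)\,d\pi .$$

Then $\bar g_0=G/f$. Suppose that $\int G^2/f\le I$. By Lemma B.1(a),

$$\operatorname{Cov}(\mu,g_0(\mu))=\mathbb E[(X-\mathbb E\mu)\bar g_0(X)]-G(c)+G(-c).$$

The first term is at most $(2+\sqrt B)c\sqrt I$ in absolute value, by Lemma B.1(b). Thus $g=-(g_0-\mathbb Eg_0)/\sqrt I$ has mean zero and satisfies $\mathbb E\bar g^2\le1$. Moreover,

$$|g|\le\frac{2\sup|g_0|}{\sqrt I},\qquad\mathbb E[\mu g(\mu)]\ge\frac{G(c)-G(-c)}{\sqrt I}-(2+\sqrt B)c. \tag{7}$$

*Step 2: proof of (a).* Fix $\gamma\in(0,1/4)$. The function $\Psi(t)=2J_1(t)/t$ is the characteristic function of the semicircle law on $[-1,1]$. It is even and entire, with $|\Psi(t)|\le e^{|\operatorname{Im}t|}$ and $\int_0^\infty\Psi(t)^2t\,dt=2$. For $\omega>0$, define the odd entire function

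$$G(\zeta)=\frac\zeta c\,e^{-\gamma(\zeta^2-c^2)/2}\,\Psi\big(\omega\sqrt{\zeta^2-c^2}\big).$$

For $\zeta=x+iy$, the identity $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$ gives $|\operatorname{Im}\sqrt{\zeta^2-c^2}|\le\sqrt{c^2+y^2}$. We also have $\omega t\le\omega^2/\{2(1-2\gamma)\}+(1-2\gamma)t^2/2$ for all real $t$. Hence

$$|G(x+iy)|\le M|x+iy|\,e^{-\gamma x^2/2+(1-\gamma)y^2/2},\qquad M=\exp\Big\{\frac{\omega^2}{2(1-2\gamma)}+\frac{c^2}2\Big\}.$$

The function $u(\mu)=\int G(\mu+iy)\phi(y)\,dy$ is therefore well defined, real and odd, with $|u(\mu)|\le C_\gamma Me^{-\gamma\mu^2/4}$. Rotational invariance of the planar Gaussian law and the mean value property of $G$ give

$$\int\phi(x-\mu)u(\mu)\,d\mu=G(x).$$

Let $\pi_1$ have density proportional to $p(\mu)e^{-\gamma\mu^2/4}$, and put $\pi=(1-\gamma)\delta_0+\gamma\pi_1$. Define $g_0$ by $g_0\,d\pi=p(\mu)u(\mu)\,d\mu$. Then $|g_0|\le C_\gamma M$, and $G$ is the function of Step 1.

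Under $\pi_1$, the pair $(\mu,X)$ is Gaussian with $\mu\sim N(0,2/\gamma)$ and $X\mid\mu\sim N(\mu,1)$, conditioned on $|X|\ge c$. So $X$ is a truncated $N(0,v)$ variable, where $v=1+2/\gamma$. Under this law, $\mathbb EX^2\le c^2+2v$ and $\mathbb E[\mu^2\mid X]\le X^2+1$. It follows that $\int\mu^2d\pi\le C_\gamma c^2$.

Put $r^2=x^2-c^2$. Mills' inequality shows that the density of $X$ under $\pi_1$ is at least $\{c/(2v)\}e^{-r^2/(2v)}$. Also, $q_0(x)=(\lambda/2)e^{-r^2/2}$. Thus

$$f(x)\ge\frac\lambda2\,w(r),\qquad w(r)=(1-\gamma)e^{-r^2/2}+\frac\gamma{2v}e^{-\gamma r^2/4}.$$

Using $x\,dx=r\,dr$ and $x/c\le1+r$, we obtain

$$\int_{|x|\ge c}\frac{G^2}f\le\frac4{c\lambda\omega^2}\int_0^\infty W(t/\omega)\Psi(t)^2t\,dt,\qquad W(r)=\frac{(1+r)e^{-\gamma r^2}}{w(r)} .$$

The function $W$ is bounded, continuous and free of $c$, and $W(0)<1/(1-\gamma)$. By dominated convergence, we may take $I=8/\{(1-\gamma)c\lambda\omega^2\}$ once $\omega$ exceeds a constant depending on $\gamma$. Since $G(c)-G(-c)=2$, (7) gives

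$$|g|\le C_\gamma c\,\omega M,\qquad\mathbb E[\mu g(\mu)]\ge\sqrt{(1-\gamma)c\lambda\omega^2/2}-C_\gamma c .$$

Set $\omega^2/2=(1-3\gamma)L$. Choose $\gamma$ small in terms of $\eta$, and then $L/c^2$ large. We get $|g|\le e^L$ and $\mathbb E[\mu g(\mu)]\ge(1-\eta)\sqrt{c\lambda L}$.

*Step 3: a construction for large $c$.* Let $n$ be an integer with $n_0\le n\le c^2/10$, where $n_0$ is a sufficiently large absolute constant. With $P_j$ the Legendre polynomials, put

$$P(t)=\frac1{n^2}\sum_{j<n}(2j+1)P_j(2t-1)=\sum_{j<n}b_jt^j .$$

Then $P(1)=1$ and $\int_0^1P^2=n^{-2}$. The absolute coefficients of $P_j(2t-1)$ sum to $P_j(3)\le6^j$, so $\sum_j|b_j|\le6^n$.

For $0\le j<n$, define

$$\mu_j=\frac c2-\frac{jc}{4n},\qquad\pi=\frac12\delta_{\mu_0}+\frac1{2n}\sum_{j<n}\delta_{\mu_j},\qquad g_0(\mu_j)=\frac{b_j}{q_{\mu_j}(c)\,\pi(\{\mu_j\})}.$$

Mills' inequality gives $q_{\mu_j}(c)\ge(c-\mu_j)/2\ge c/4$. Hence $|g_0|\le8n6^n/c$. For $y\ge0$,

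$$G(c+y)=e^{-cy/2-y^2/2}P\big(e^{-cy/(4n)}\big),\qquad f(c+y)\ge\frac c8e^{-cy/2-y^2/2}.$$

The substitution $t=e^{-cy/(4n)}$ yields

$$\int_c^\infty\frac{G^2}f\le\frac{32n}{c^2}\int_0^1P(t)^2t^{2n-1}dt\le\frac{32}{c^2n}.$$

By Lemma B.1(c), the negative half-line contributes at most $\sup|g_0|^2e^{-5n}\le4/(c^2n)$. The same lemma gives $|G(-c)|\le6^ne^{-5n}\le1/2$, while $G(c)=1$. Apply (7) with $I=36/(c^2n)$ and $B=1$. For $n_0$ large, this produces a $(2n,c\sqrt n/24,1)$-pair.

*Step 4: proof of (b).* If $L\ge L_{1/2}c^2$, use part (a). Otherwise put $n=\lfloor L/(10L_{1/2})\rfloor$, so that $n\le c^2/10$ and $2n\le L$. If $n\ge n_0$, use Step 3. If $n<n_0$, then $L$ is bounded by an absolute constant. In that case, let $\pi$ be uniform on $\{-c,c\}$ and let $g(\mu)=\operatorname{sign}(\mu)$. This is a $(0,c,1)$-pair, which suffices. ∎
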